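# Conditional Independence and Probabilistic Lifts of Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Every natural conditional function (NCF) on a finite set of states is the order of magnitude of a nonstandard probability measure, called its lift. We ask which sets of conditional independence (CI) statements are liftable, in the sense that every NCF satisfying them has a lift satisfying them. A combinatorial condition, the greatest carrier property, is proved to be necessary for arbitrary sets of statements. It is not sufficient in general, but it is sufficient for unconditional statements. The liftable pairs of statements are also determined. The main result concerns chain graphs (in the Lauritzen–Wermuth–Frydenberg sense) with hidden vertices. The CI-statements of such a graph about its observed vertices form a liftable set iff they are those of a chain graph without hidden vertices. This can be decided in polynomial time.*

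**KEYWORDS:** *natural conditional function, conditional independence, nonstandard probability, chain graph, hidden variable*

## 1. INTRODUCTION

Spohn's ranks of disbelief are commonly explained as orders of magnitude: a state of rank $n$ has probability comparable with $\varepsilon^n$, where $\varepsilon$ is infinitesimal [13, 6]. Passing to orders turns sums into minima and products into sums. Every CI-statement valid for a nonstandard probability measure is therefore valid for the corresponding NCF. As Studený reports in [17], this homomorphism was among the reasons for Pearl's hypothesis that CI obeys the same laws for NCFs as for strictly positive measures. The hypothesis is false, because an inference rule from [15] fails for NCFs [14, 16]. For a recent comparison of such calculi see [7].

A user of the homomorphism, however, works with particular independence assumptions, typically those read from a graph. The relevant question is then the following.

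> *For which sets of CI-statements is every NCF satisfying them the order of magnitude of a measure satisfying them?*

We call such sets *liftable*. Under liftable assumptions, ranks describe exactly the orders of magnitude of the probabilistic model. Under other assumptions they admit additional epistemic states. The question is not settled by comparing inference rules. For three attributes every graphoid is induced both by an NCF and by a probability measure [17, Example 1], yet seven of these 18 graphoids turn out not to be liftable.

The classification problem does not seem to have been posed, although particular cases are known. Bayesian networks can be lifted one conditional table at a time, which is implicit in [6]. The undirected case amounts to the standard description of the tropicalization of a log-linear model (see [3]). On the negative side, the antecedents of the rule from [15] are not liftable. The closest relatives of our counterexamples are the possibilistic no-signalling models which are not supports of probabilistic ones [1, 2]. Our main theorem resembles that of Evans [4], by which a Bayesian network with hidden variables is free of inequality constraints iff it is equivalent to one without hidden variables. That theorem compares two probabilistic models and does not concern NCFs or chain graphs.

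The second section contains the definitions. In the third section we prove a necessary condition which applies to every set of CI-statements, and we classify the liftable sets of unconditional statements and the liftable pairs. In the fourth section we answer the question for chain graphs with hidden vertices, a class which covers Bayesian networks with hidden variables and ancestral graphs. The graph-theoretical part of the proof is in the Appendix.

## 2. BASIC CONCEPTS AND FACTS

We use the setting of [17]. A nonempty finite set $N$ of attributes is given, and each $i\in N$ has a finite set $X_i$ of at least two states. For $I\subset N$ we put $X_I=\prod_{i\in I}X_i$ and write $x_I$ for the projection of $x$ to $X_I$. The symbol $\subset$ admits equality.

**DEFINITION 1** (NCF, dependency model, independence) *An* NCF over $N$ *is a function $\kappa:X_N\to\{0,1,2,\dots\}$ with minimum $0$. Its* core *is $\kappa^{-1}(0)$, and its marginals are $\kappa^I(y)=\min\{\kappa(x);\,x_I=y\}$.*

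*Let $T(N)$ be the set of triplets $\langle A,B|C\rangle$ of disjoint subsets of $N$ with $A,B$ nonempty. Its subsets are* dependency models. *An NCF $\kappa$, respectively a probability measure $P$,* satisfies $\langle A,B|C\rangle$ *iff*

$$\kappa^{A\cup B\cup C}+\kappa^C=\kappa^{A\cup C}+\kappa^{B\cup C},\qquad\text{respectively}\qquad P^{A\cup B\cup C}P^C=P^{A\cup C}P^{B\cup C}.$$

*It satisfies a dependency model iff it satisfies all its triplets (and possibly others).*

By [17, Lemma 1], $\kappa$ satisfies $\langle A,B|C\rangle$ iff $\kappa^{A\cup B\cup C}$ is a sum of nonnegative integer functions of $x_{A\cup C}$ and of $x_{B\cup C}$. The corresponding criterion with a product holds for measures with values in any ordered field. In both frameworks a valid statement remains valid when $A$ or $B$ is reduced to a nonempty subset.

Fix an ordered field $\mathbb F\supset\mathbb R$ with a positive infinitesimal $\varepsilon$, for instance a hyperreal field or the field $\mathbb R(\varepsilon)$ of rational functions. Our results hold for every such choice.

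**DEFINITION 2** (Lift, liftable model) *A positive $a\in\mathbb F$ has* order $n$ *iff $a/\varepsilon^n$ lies between two positive reals. A* lift *of an NCF $\kappa$ is an $\mathbb F$-valued probability measure $P$ on $X_N$ such that $P(x)$ has order $\kappa(x)$ for every $x$.*

*A dependency model $M$ is* liftable *iff, for every choice of the sets $X_i$, every NCF satisfying $M$ has a lift satisfying $M$.*

Our lifts will be products of the following conditional distributions. Given $\kappa$ and disjoint $I,J\subset N$, put

$$Q_{I|J}(x)=\frac{\varepsilon^{\kappa^{I\cup J}(x_{I\cup J})-\kappa^J(x_J)}}{Z_{I|J}(x_J)},$$

where $Z_{I|J}(x_J)$ is the sum of the numerator over $x_I$. The least exponent in that sum is $0$, so $Q_{I|J}$ has order $\kappa^{I\cup J}-\kappa^J$. In particular, $Q_{I|\emptyset}$ is a lift of $\kappa^I$. By the factorization criteria, it satisfies every $\langle A,B|C\rangle$ with $A\cup B\cup C=I$ which $\kappa$ satisfies.

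**DEFINITION 3** (Carrier, trace, greatest carrier property) *The* carrier *of $t=\langle A,B|C\rangle$ is $[t]=A\cup B\cup C$. The* trace *of a dependency model $M$ on $U\subset N$ is*

$$M_U=\{\langle A\cap U,\,B\cap U\,|\,C\cap U\rangle;\ \langle A,B|C\rangle\in M,\ A\cap U\ne\emptyset\ne B\cap U\}.$$

*We say that $M$ has the* greatest carrier property *iff every nonempty trace $M_U$ contains a triplet whose carrier includes the carriers of all triplets of $M_U$.*

All our negative results pass through the next lemma.

**LEMMA 1** *Let $M$ be liftable, $\emptyset\neq U\subset N$, and let $\kappa$ be an NCF over $U$ satisfying $M_U$. Then the core of $\kappa$ is the support of a real probability measure satisfying $M_U$.*

*Proof* Put $X_i=\{0,1\}$ for $i\notin U$ and $\lambda(x)=\kappa(x_U)+\sum_{i\notin U}x_i$. Then

$$\lambda^I=\kappa^{I\cap U}+\sum_{i\in I\setminus U}x_i .$$

Let $I$ be the carrier of $\langle A,B|C\rangle\in M$. The term $\kappa^{I\cap U}$ splits into functions of $x_{A\cup C}$ and of $x_{B\cup C}$. This holds by assumption if $U$ meets both $A$ and $B$, and trivially otherwise. Hence $\lambda$ satisfies $M$ and has a lift $P$ satisfying $M$.

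Let $p(x)$ be the standard part of $P(x)$, that is, the real number infinitesimally close to it. Standard parts respect sums and products, so $p$ is a probability measure satisfying $M$. Its support is the core of $\lambda$. The attributes outside $U$ equal $0$ with $p$-probability one, and thus $p^U$ has the required properties. ■

## 3. OBSTACLES TO LIFTING

When two carriers are incomparable, the two statements may impose conflicting demands on the same probabilities. To produce a conflict we first arrange that two carriers have equally many states and that no carrier has more.

**LEMMA 2** *Let $\mathcal S$ be a class of at least two pairwise incomparable subsets of a finite set $U$. Then there exist positive integers $d_i$, $i\in U$, such that $d(I)=\sum_{i\in I}d_i$ attains its maximum over $\mathcal S$ at two different sets.*

*Proof* Fix $S\in\mathcal S$, and choose $T\in\mathcal S\setminus\{S\}$ minimizing $|S\setminus T|/|T\setminus S|$. Put $d_i=|T\setminus S|$ for $i\in S$ and $d_i=|S\setminus T|$ for $i\notin S$. For every $I\in\mathcal S$,

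$$d(I)-d(S)=|I\setminus S|\,|S\setminus T|-|S\setminus I|\,|T\setminus S|\le0,$$

with equality for $I=S$ and $I=T$. ■

The core of our counterexample will be a Reed–Solomon code [10] with one word added.

**THEOREM 1** *Every liftable dependency model has the greatest carrier property.*

*Proof* Suppose that some nonempty trace $M_U$ has no greatest carrier. Apply Lemma 2 to the class of its maximal carriers. We obtain weights $d_i$ and triplets $\langle A,B|C\rangle,\langle A',B'|C'\rangle\in M_U$ with incomparable carriers $S,T$ such that

$$d(S)=d(T)=k,\qquad d([t])\le k\quad\text{for all }t\in M_U.$$

We proceed in three steps.

I. *The code.* Take a finite field $\mathrm{GF}(q)$, where $q\ge\max\{8,d(U)\}$ is a power of $2$. Choose disjoint sets $E_i\subset \mathrm{GF}(q)$ with $|E_i|=d_i$, and let $X_i$ be the set of all functions $E_i\to \mathrm{GF}(q)$.

Let $\Pi$ be the space of polynomials over $\mathrm{GF}(q)$ of degree less than $k$. We identify $f\in\Pi$ with the state $(f|_{E_i})_{i\in U}$. By interpolation, the linear map $f\mapsto f_I$ from $\Pi$ to $X_I$ is onto if $d(I)\le k$. It is bijective if $d(I)=k$, and it has a nonzero kernel if $d(I)<k$.

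II. *The character.* Each of the five sets

$$I_1=A\cup C,\quad I_2=B\cup C,\quad I_3=A'\cup C',\quad I_4=B'\cup C',\quad I_5=S\cap T$$

has weight less than $k$, so the corresponding kernel has at least $q$ elements. Consider the homomorphisms $\chi$ from the additive group of $\Pi$ to $\{1,-1\}$. Those which are trivial on a given one of these kernels form a fraction at most $1/q$ of all of them. Since $q>5$, some $\chi$ is nontrivial on all five. Choose $g_1,\dots,g_5\in\Pi$ with $(g_j)_{I_j}=0$ and $\chi(g_j)=-1$.

The substitution $f\mapsto f+g_j$ preserves $f_{I_j}$ and changes the sign of $\chi(f)$. Therefore

$$\sum_{f\in\Pi}\chi(f)\,\varphi(f_{I_j})=0\qquad\text{for every }\varphi:X_{I_j}\to\mathbb R.\tag{1}$$

III. *The added word.* Let $z\in X_U$ equal $0$ on $S$ and agree with $g_5$ outside $S$. As $g_5$ vanishes on $S\cap T$, we have $z_T=(g_5)_T\ne0$. Together with $z_S=0$, this shows that $z\notin\Pi$.

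Define $\kappa=0$ on $\Pi\cup\{z\}$ and $\kappa=1$ elsewhere. By step I, the marginal of $\kappa$ on the carrier of any triplet of $M_U$ is identically zero. Thus $\kappa$ satisfies $M_U$.

If $M$ were liftable, Lemma 1 would give a real measure $p$ with support $\Pi\cup\{z\}$ satisfying $M_U$. The projections of $\Pi$ to $X_S$ and to $X_T$ are bijective. Hence $p^S$ and $p^T$ are strictly positive, and for $f\in\Pi$,

$$p^S(f_S)=\begin{cases}p(f)+p(z)&\text{if }f=0,\\ p(f)&\text{otherwise,}\end{cases}\qquad p^T(f_T)=\begin{cases}p(f)+p(z)&\text{if }f=g_5,\\ p(f)&\text{otherwise.}\end{cases}$$

By the two CI-statements, $\log p^S$ is a sum of functions on $X_{I_1}$ and $X_{I_2}$, and $\log p^T$ is a sum of functions on $X_{I_3}$ and $X_{I_4}$. Using (1), $\chi(0)=1$ and $\chi(g_5)=-1$, we get

$$0=\sum_{f\in\Pi}\chi(f)\log p^S(f_S)>\sum_{f\in\Pi}\chi(f)\log p(f)>\sum_{f\in\Pi}\chi(f)\log p^T(f_T)=0,$$

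which is impossible. ■

For unconditional statements there is no other obstacle.

**COROLLARY 1** *A dependency model consisting of triplets $\langle A,B|\emptyset\rangle$ is liftable iff it has the greatest carrier property.*

*Proof* We prove sufficiency by induction on $|N|$. Let $\kappa$ satisfy $M$. If $M=\emptyset$, take $Q_{N|\emptyset}$. Otherwise let $\langle A,B|\emptyset\rangle\in M$ have the greatest carrier $S$.

The traces $M_A$ and $M_B$ inherit the greatest carrier property, and they are satisfied by $\kappa^A$ and $\kappa^B$. By induction these marginals have lifts $P_A$ and $P_B$ satisfying $M_A$ and $M_B$. Since $\kappa^S=\kappa^A+\kappa^B$, the measure $P=P_AP_BQ_{N\setminus S|S}$ is a lift of $\kappa$.

Every $\langle A',B'|\emptyset\rangle\in M$ has its carrier $I$ within $S$, so $P^I=P_A^{I\cap A}P_B^{I\cap B}$. Each of these two factors is a product of a function of $x_{A'}$ and a function of $x_{B'}$. ■

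For conditional statements a second obstacle appears. It generalizes the NCF in item 5 of [17, Example 1].

**PROPOSITION 1** *Let $c\in U\subset N$, and suppose that $c$ occurs in triplets of $M_U$ only in the third component. If $M_U$ contains a triplet with carrier $U$ and a triplet with carrier $U\setminus\{c\}$, then $M$ is not liftable.*

*Proof* Put $S=U\setminus\{c\}$, $X_i=\{0,1\}$, and $\kappa(x)=x_c\sum_{i\in S}x_i$. The marginal $\kappa^I$ is zero if $c\notin I$, and it is $x_c\sum_{i\in I\setminus\{c\}}x_i$ otherwise. Hence $\kappa$ satisfies $M_U$. Its core consists of the states with $x_c=0$ and the single state with $x_S=0$, $x_c=1$.

Suppose that a real measure $p$ with this support satisfies $M_U$, and put $r(y)=p(x_S=y,\,x_c=0)$. By the two triplets, both $\log r$ and $\log p^S$ are sums of functions each of which omits an attribute of $S$. Consequently

$$\sum_{y\in X_S}(-1)^{\sum_i y_i}\log r(y)=0=\sum_{y\in X_S}(-1)^{\sum_i y_i}\log p^S(y).$$

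But $p^S$ differs from $r$ at exactly one point. This contradiction and Lemma 1 finish the proof. ■

**COROLLARY 2** *Let $t=\langle A,B|C\rangle$ and $t'$ be triplets, and let $S=[t']$ have no more elements than $[t]$. Then $\{t,t'\}$ is liftable iff $S\subset[t]$ and at least one of the conditions*

$$S\cap A=\emptyset,\qquad S\cap B=\emptyset,\qquad C\subset S$$

*holds.*

*Proof* If $S\not\subset[t]$, the carriers are incomparable and Theorem 1 applies. If $S\subset[t]$ but all three conditions fail, apply Proposition 1 with $c\in C\setminus S$ and $U=S\cup\{c\}$.

Conversely, let $\kappa$ satisfy $t$ and $t'$. It suffices to lift $\kappa^{[t]}$, since we can then multiply by $Q_{N\setminus[t]\,|\,[t]}$. If $S\cap B=\emptyset$, take

$$Q_{S|\emptyset}\;Q_{(A\cup C)\setminus S\,|\,S}\;Q_{B|C}.$$

The case $S\cap A=\emptyset$ is symmetric. If $C\subset S$, then $\kappa^S=\kappa^{(A\cap S)\cup C}+\kappa^{(B\cap S)\cup C}-\kappa^C$, and we take

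$$Q_{S|\emptyset}\;Q_{A\setminus S\,|\,(A\cap S)\cup C}\;Q_{B\setminus S\,|\,(B\cap S)\cup C}.$$

In each case the measure has order $\kappa^{A\cup C}+\kappa^{B\cup C}-\kappa^C=\kappa^{[t]}$ and factorizes as $t$ requires. Its marginal on $S$ is $Q_{S|\emptyset}$, which satisfies $t'$. ■

**REMARK 1** The obstacles do not depend on the use of nonstandard numbers. Let $\lambda$ be either counterexample, extended to $N$ as in Lemma 1. There are no real measures $P_n$ satisfying $M$ and positive reals $\varepsilon_n\to0$ such that $P_n/\varepsilon_n^{\lambda}$ stays between positive constants. Indeed, an accumulation point of $P_n$ would satisfy $M$ and have the core of $\lambda$ as its support.

## 4. CHAIN GRAPHS WITH HIDDEN VERTICES

We use chain graphs in the sense of Lauritzen, Wermuth and Frydenberg [9, 5].

**DEFINITION 4** (Chain graph, moral graph, hidden vertices) *Let $H$ be a simple graph on a finite set $V$ whose edges are lines and arrows. Its* components *are the connected components with respect to lines. It is a* chain graph *iff the components can be ordered so that each arrow leads to a later component. The set $\mathrm{pa}(\tau)$ of* parents *of a component $\tau$ consists of the vertices sending an arrow into $\tau$. The* children *of $\tau$ are the vertices receiving an arrow from $\tau$.*

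*A union of components is* ancestral *iff it contains the parents of each of them. The least ancestral set containing $I$ is denoted by $\mathrm{An}(I)$.*

*Let $E(\tau)$ consist of the lines in $\tau$, the arrows into $\tau$ with directions dropped, and all pairs of parents of $\tau$. For ancestral $W$, the* moral graph $H^m(W)$ *has vertex set $W$ and edge set $\bigcup_{\tau\subset W}E(\tau)$.*

*For $N\subset V$, the model $M(H,N)$ consists of those $t=\langle A,B|C\rangle\in T(N)$ for which $C$ separates $A$ from $B$ in $H^m(\mathrm{An}([t]))$. The vertices of $V\setminus N$ are* hidden. *If there are none, we write $M(H)$.*

Without lines this is the usual separation criterion for Bayesian networks. Without arrows it is separation in an undirected graph.

**PROPOSITION 2** *For every chain graph $H$ on $N$, the model $M(H)$ is liftable.*

*Proof* Let $\kappa$ satisfy $M(H)$, and order the components as in Definition 4. Each component is separated by its parents from the remaining earlier vertices. Hence $\kappa=\sum_\tau(\kappa^{\tau\cup\mathrm{pa}(\tau)}-\kappa^{\mathrm{pa}(\tau)})$, and

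$$P=\prod_\tau Q_{\tau|\mathrm{pa}(\tau)}$$

is a lift of $\kappa$. Given an ancestral set $W$, marginalize out the other components, starting with the last. This removes their terms from both the sum and the product. Therefore

$$P^W=\varepsilon^{\kappa^W}\Big/\prod_{\tau\subset W}Z_{\tau|\mathrm{pa}(\tau)}.\tag{2}$$

Let $t=\langle A,B|C\rangle\in M(H)$ and $W=\mathrm{An}([t])$. Split $W\setminus C$ into sets $A'\supset A$ and $B'\supset B$ with no edge of $H^m(W)$ between them. Then $\langle A',B'|C\rangle\in M(H)$, so the numerator in (2) is a product of functions of $x_{A'\cup C}$ and of $x_{B'\cup C}$. The same is true of the denominator, because each $\mathrm{pa}(\tau)$ is complete in $H^m(W)$ and so lies in $A'\cup C$ or in $B'\cup C$. Thus $P$ satisfies $\langle A',B'|C\rangle$, and hence $t$. ■

**EXAMPLE 1** (Three attributes) The 18 graphoids over $\{1,2,3\}$ are listed in eight groups in [17, Example 1].

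- Groups 1, 2, 3, 7 and 8 comprise the 11 models of chain graphs on three vertices. They are liftable by Proposition 2.
- Groups 4 and 6 assert unconditional independence of two and of three pairs, respectively. They are not liftable by Theorem 1.
- Group 5 is represented by $\langle\{1\},\{2\}|\emptyset\rangle$, $\langle\{1\},\{2\}|\{3\}\rangle$ and the symmetric triplets. It is not liftable by Proposition 1.

The last group has the greatest carrier property, so the converse of Theorem 1 is false in general.

For the models $M(H,N)$ the converse does hold, because the property allows us to eliminate all hidden vertices.

**PROPOSITION 3** *If $M(H,N)$ has the greatest carrier property, then $M(H,N)=M(G)$ for a chain graph $G$ on $N$. If $H$ has no lines, $G$ can be chosen without lines. Given any $H$ and $N$, one can in polynomial time either construct such a $G$ or establish that the property fails.*

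This is proved in the Appendix. The main result follows.

**THEOREM 2** *Let $H$ be a chain graph whose vertex set contains $N$. The following conditions are equivalent:*

(a) *$M(H,N)$ is liftable;*

(b) *$M(H,N)$ has the greatest carrier property;*

(c) *$M(H,N)=M(G)$ for a chain graph $G$ on $N$.*

*They can be tested in time polynomial in the size of $H$. If $H$ is a directed acyclic graph, then $G$ in* (c) *can be required to be one as well.*

*Proof* Theorem 1 gives (a) ⇒ (b), Proposition 3 gives (b) ⇒ (c), and Proposition 2 gives (c) ⇒ (a). The last two assertions follow from this equivalence and Proposition 3. ■

**EXAMPLE 2** (One hidden cause) Let $h$ be hidden in $1\to2\leftarrow h\to3\leftarrow4$. The maximal carriers are $\{1,3,4\}$ and $\{1,2,4\}$, so the model is not liftable. This is the graph behind the no-signalling conditions of [1, 2]. If vertex $4$ is deleted, we get the model of $1\to2\leftarrow3$, which is liftable.

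**REMARK 2** Selection variables are covered as well. Suppose that a directed acyclic graph is conditioned on a set $S$. Replace its part on $\mathrm{An}(S)$ by the moral graph of that part, drawn with lines, and delete $S$. The resulting chain graph gives the conditional model, since the graphs in which separation is tested differ only by the deletion of $S$ and of connected components disjoint from the carrier. Every ancestral graph model arises from a directed acyclic graph by conditioning and marginalization [11]. Hence an ancestral graph model is liftable iff it is the model of a chain graph.

## 5. APPENDIX: PROOF OF PROPOSITION 3

We repeatedly replace the influence of hidden vertices by edges among observed ones. Transformations of this kind are familiar for directed graphs [18, 8]. For the general theory of marginal models of chain graphs see [12]. No result of these papers is needed below.

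Put $M=M(H,N)$. We use induction on the number of edges of $H$ joining a hidden vertex to a vertex of $N$. Deleting the vertices outside $\mathrm{An}(N)$ does not change $M$, so assume $V=\mathrm{An}(N)$. If no hidden vertex remains, take $G=H$.

Otherwise let $K$ be a maximal set of hidden vertices inducing a connected subgraph of $H^m(V)$. Let $U\subset N$ be the set of its observed neighbours there. Thus *all neighbours of vertices of $K$ in $H^m(V)$ lie in $K\cup U$.*

Call $a,b\in N$ *linked* in an ancestral set $W$ iff they are joined in $H^m(W)$ by a path, possibly trivial, whose inner vertices are all hidden. Fix an ordering of the components as in Definition 4. The proof has six steps.

**I.** *A component meeting $K$ either lies in $K$ or meets $U$. The graph $H^m(\mathrm{An}(U))$ contains $K$ and all edges of $H^m(V)$ with an end in $K$. In particular, $U\neq\emptyset$.*

The first claim holds because components are connected. Suppose that $K\not\subset\mathrm{An}(U)$, and take the last component $\sigma$ which meets $K$ and lies outside $\mathrm{An}(U)$. Then $\sigma\subset K$. As $V=\mathrm{An}(N)$, it has a child. This child lies in $K\cup U$, and so in $\mathrm{An}(U)$ by the choice of $\sigma$. Hence $\sigma\subset\mathrm{An}(U)$, a contradiction.

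Finally, let $\rho$ be a component such that an edge of $E(\rho)$ has an end in $K$. That end lies in $\rho$ or sends an arrow into $\rho$. In both cases $\rho$ meets $K\cup U$, so $\rho\subset\mathrm{An}(U)$.

**II.** *There is a component $\tau$ meeting $U$ such that*

(α) *any $a,b\in U$ are linked in $\mathrm{An}(\{a,b\}\cup\tau)$;*

(β) *$\tau$ has no child in $\mathrm{An}(U)$.*

By step I, any two vertices of $U$ are linked in every ancestral set containing $U$. So no triplet of $M_U$ has carrier $U$. By the greatest carrier property, some $w\in U$ belongs to no carrier of a triplet of $M_U$.

Given distinct $a,b\in U$, put $W=\mathrm{An}(\{a,b,w\})$ and $C=(W\cap N)\setminus\{a,b\}$. The carrier of $\langle\{a\},\{b\}|C\rangle$ contains $w$, so this triplet is not in $M$. In other words,

$$\text{any }a,b\in U\text{ are linked in }\mathrm{An}(\{a,b,w\}).\tag{3}$$

Let $\tau$ be the last component which meets $U$ and satisfies $w\in\mathrm{An}(\tau)$. Then (3) gives (α). A child of $\tau$ in $\mathrm{An}(U)$ would yield a later component with the same two properties, which proves (β).

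**III.** *One of the following cases occurs:*

(i) *$K\subset\tau$ and $U\subset\tau\cup\mathrm{pa}(\tau)$;*

(ii) *$\mathrm{pa}(\tau)\subset K\cup U$.*

*In both cases, every component $\sigma\subset\mathrm{An}(U)\setminus\mathrm{An}(\tau)$ satisfies $\mathrm{pa}(\sigma)\subset K\cup U$.*

If $K$ meets the complete set $\mathrm{pa}(\tau)$, then (ii) holds. Suppose that it does not. By (β), the neighbours of vertices of $\tau$ in $H^m(\mathrm{An}(U))$ lie in $\tau\cup\mathrm{pa}(\tau)$. As $\tau$ meets $U$, step I shows that $K$ meets $\tau$. The connectedness of $K$ then gives $K\subset\tau$, and (i) follows.

In case (i) the last claim is void, so assume (ii). First let $\sigma$ contain some $u\in U$, and choose $v\in U\cap\tau$. By (α), there is a path from $u$ to $v$ in $H^m(\mathrm{An}(\sigma\cup\tau))$ with hidden inner vertices.

Neither $\sigma$ nor $\tau$ has a child in this ancestral set. Hence the path leaves $\sigma$ through a vertex of $\mathrm{pa}(\sigma)$ and enters $\tau$ through a vertex of $\mathrm{pa}(\tau)$, and both are inner vertices. The latter belongs to $K$ by (ii). So all inner vertices belong to $K$. Thus $K$ meets the complete set $\mathrm{pa}(\sigma)$, and $\mathrm{pa}(\sigma)\subset K\cup U$.

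For $\sigma\subset K$ this inclusion is immediate. By step I it therefore holds for all components outside $\mathrm{An}(\tau)$ which meet $K\cup U$. Together with $\mathrm{An}(\tau)$, these form an ancestral set containing $U$. So $\mathrm{An}(U)$ has no further components.

**IV.** *Let $t=\langle A,B|C\rangle\in T(N)$ and $W=\mathrm{An}([t])\supset\tau$. Put $W^+=W\cup\mathrm{An}(U)$. Then $C$ separates $A$ from $B$ in $H^m(W)$ iff it does so in $H^m(W^+)$.*

The first graph is a subgraph of the second. It suffices to convert a path from $A$ to $B$ avoiding $C$ in $H^m(W^+)$ into one in $H^m(W)$.

Put $Y=W^+\setminus W$ and $D=K\cup U\cup Y$. By step III, each edge of $H^m(W^+)$ missing from $H^m(W)$ has both ends in $D$. If the path avoids $D$, there is nothing to do. Otherwise let $a$ and $b$ be its first and last vertices in $D$.

A vertex of $K\cup Y$ is not an end of the path, and all its neighbours are in $D$. Hence $a,b\in U\cap W$. By (α) they are linked in $W$. Replacing the segment from $a$ to $b$ by such a link gives a walk from $A$ to $B$ in $H^m(W)$ which avoids $C$.

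**V.** *Form $H'$ from $H$ as follows. Delete the vertices of $K\cap\tau$ and all arrows from $K$ into $\tau$. Join every two vertices of $U\cap\tau$ by a line, and draw all arrows from $U\setminus\tau$ to $U\cap\tau$. Then $H'$ is a chain graph with fewer edges between hidden and observed vertices.*

The set $\tau'=\tau\setminus K$ is connected by lines of $H'$, because a path in $\tau$ enters and leaves $K$ through $U\cap\tau$. By (β) and step I, the deleted vertices send no arrows. So the other components and their parents are unchanged. By (β), an admissible ordering lists first the components in $\mathrm{An}(U)\setminus\tau$, then $\tau'$, and then the rest.

All new edges lie within $N$. A vertex of $U\cap\tau$ is adjacent to $K$ in $H^m(\mathrm{An}(U))$. By (β), this adjacency comes from a line of $\tau$ or an arrow into $\tau$, and that edge has been deleted. This proves the claim.

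The parents of $\tau'$ in $H'$ form the set $(\mathrm{pa}(\tau)\setminus K)\cup(U\setminus\tau)$. This set is $\mathrm{pa}(\tau)$ in case (i) and $U\setminus\tau$ in case (ii). In both cases the moral edges contributed by $\tau'$ are

$$E'(\tau')=\{\text{edges of }E(\tau)\text{ with no end in }K\}\cup\{\text{all pairs in }U\}.\tag{4}$$

**VI.** *$M(H',N)=M(H,N)$.*

Let $t\in T(N)$, and let $W$ and $W'$ be the least ancestral sets containing $[t]$ in $H$ and in $H'$. If $\tau\not\subset W$, then $W'=W$ and the moral graphs coincide.

Let $\tau\subset W$. The deleted vertices are hidden and send no arrows, so $\tau'\subset W'$, and hence $U\subset W'$. The set $W^+\setminus(K\cap\tau)$ is ancestral in $H'$. The set $W'\cup K$ is ancestral in $H$, by step I and the description of the parents of $\tau'$. It follows that

$$W'\subset W^+=W'\cup K.$$

Compare $H^m(W^+)$ with $H'^m(W')$. They have the same vertices outside $K$. By (4), and because components within $K$ have their parents in $K\cup U$, their edges outside $K$ differ only by pairs in $U$. In both graphs the neighbours of $K$ lie in $K\cup U$, and any two vertices of $U$ are adjacent or joined through $K$.

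Consequently, in each of the two graphs, separation among subsets of $N$ is unchanged when $K$ is deleted and $U$ is made complete. This operation turns them into the same graph. Step IV now proves the claim.

The induction hypothesis applied to $H'$ yields $G$. If $H$ has no lines, then $\tau$ is a singleton and no lines are added.

The greatest carrier property was used only to find $w\in U$ satisfying (3). The existence of such a vertex can be checked by polynomially many path searches. If there is none, the property fails. If there is one, we pass to $H'$ and repeat. The number of rounds is at most the number of edges of the original graph. ■

## 6. CONCLUSION

Theorem 2 shows where ranks may be read as infinitesimal probabilities without giving up the independences of a graph. The reading is always available for chain graphs with all vertices observed. With hidden vertices it is guaranteed exactly when the observed CI-statements can be described by a chain graph without them. Theorem 1 shows that outside graphical models very little is needed for a failure: any two statements with incomparable carriers form a model which is not liftable.

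We have not classified all liftable dependency models, and we have not treated state spaces of prescribed size. The counterexamples in Theorem 1 may need many states per attribute. In view of Example 1 and Theorem 2, it is natural to ask whether every liftable CI-model induced by an NCF is the model of a chain graph.

## References

1. Abramsky, S., Relational hidden variables and non-locality, *Studia Logica* 101, 411–452, 2013.
2. Abramsky, S., Barbosa, R. S., Kishida, K., Lal, R., and Mansfield, S., Possibilities determine the combinatorial structure of probability polytopes, *J. Math. Psych.* 74, 58–65, 2016.
3. Boniface, E., Devriendt, K., and Hoşten, S., Tropical toric maximum likelihood estimation, arXiv:2404.10567, 2024.
4. Evans, R. J., Latent-free equivalent mDAGs, *Algebraic Statistics* 14, 3–16, 2023.
5. Frydenberg, M., The chain graph Markov property, *Scand. J. Statist.* 17, 333–353, 1990.
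6. Goldszmidt, M., and Pearl, J., Qualitative probabilities for default reasoning, belief revision, and causal modeling, *Artificial Intelligence* 84, 57–112, 1996.
7. Hannula, M., Conditional independence on semiring relations, arXiv:2310.01910, 2023.
8. Henson, J., Lal, R., and Pusey, M. F., Theory-independent limits on correlations from generalized Bayesian networks, *New J. Phys.* 16, 113043, 2014.
9. Lauritzen, S. L., and Wermuth, N., Graphical models for associations between variables, some of which are qualitative and some quantitative, *Ann. Statist.* 17, 31–57, 1989.
10. Reed, I. S., and Solomon, G., Polynomial codes over certain finite fields, *J. Soc. Indust. Appl. Math.* 8, 300–304, 1960.
11. Richardson, T., and Spirtes, P., Ancestral graph Markov models, *Ann. Statist.* 30, 962–1030, 2002.
12. Sadeghi, K., Marginalization and conditioning for LWF chain graphs, *Ann. Statist.* 44, 1792–1816, 2016.
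13. Spohn, W., Ordinal conditional functions: A dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Vol. II (W. L. Harper and B. Skyrms, Eds.), Kluwer, Dordrecht, 105–134, 1988.
14. Spohn, W., On the properties of conditional independence, in *Patrick Suppes: Scientific Philosopher* (P. Humphreys, Ed.), Kluwer, Dordrecht, 173–196, 1994.
15. Studený, M., Multiinformation and the problem of characterization of conditional independence relations, *Problems Control Inform. Theory* 18, 3–16, 1989.
16. Studený, M., Formal properties of conditional independence in different calculi of AI, in *Symbolic and Quantitative Approaches to Reasoning and Uncertainty* (M. Clarke, R. Kruse, and S. Moral, Eds.), Springer-Verlag, Berlin, 341–348, 1993.
17. Studený, M., Conditional independence and natural conditional functions, *Internat. J. Approx. Reasoning* 12, 43–68, 1995.
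18. Zhang, J., and Spirtes, P., A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables, in *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005.
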